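\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Finite-Time Analysis of\\ Hesitant Adaptive Search with Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hesitant Adaptive Search with Estimation models adaptive random search on a noisy objective function. Linz and Zabinsky bounded its expected numbers of iterations and function evaluations by comparison with a noise-free algorithm. We obtain both bounds, with the same constants, from one elementary integral and a telescoping sum. The original proof uses two properties that do not follow from its listed assumptions, and we show by counterexample that the theorem is false if either is simply omitted. With these properties made explicit, our proof covers all parameter values. We also show that one of them can be replaced by a mild numerical condition.
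\end{abstract}

\section{Introduction}

Finite-time analyses of adaptive random search ask how many samples are needed to come within $\epsilon$ of a global minimum. For Pure Adaptive Search and Hesitant Adaptive Search (HAS), which observe the objective function exactly, the answer is linear in the dimension under suitable conditions \cite{BW,WZK,ZS}. In simulation optimization the function must instead be estimated from replications.

Linz and Zabinsky \cite{LZ} introduced Hesitant Adaptive Search with Estimation (HAS-E) for this setting. Their main result, \cite[Theorem~3]{LZ}, bounds the expected numbers of iterations and function evaluations. Its proof combines four ingredients: a cone construction for level sets, stochastic dominance over an auxiliary HAS algorithm through a lemma of Shen \cite{Shen}, the hitting-time formula for HAS \cite{BW}, and a calculus lemma. Later work on related algorithms also uses Shen's lemma \cite{MZP}, and we know of no other proof for HAS-E.

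This paper gives a self-contained proof that needs none of these ingredients. We bound the expected number of improvements, in a way that does not involve the noise, and divide by the probability of improving. The logarithmic count of improvements goes back to Zabinsky and Smith \cite{ZS}, and its separation from the time spent hesitating underlies \cite{BW,WZK}. We derive the count by the telescoping argument of drift analysis \cite{HY}, in its averaged form (see \cite{HHY}). The potential $1+\ln(s/a)$ is the one used by Doerr, Johannsen and Winzen \cite{DJW}.

The main result is Theorem~\ref{thm:main}, which recovers both bounds of \cite{LZ}, and Corollary~\ref{cor} gives the resulting cubic bound in the dimension. One qualification is unavoidable: \emph{read with only its listed assumptions, the original theorem is false} (Theorem~\ref{thm:counter}). We therefore state, as Assumption~\ref{as:used}, the two further properties that its proof uses. Theorem~\ref{thm:main} assumes nothing beyond what that proof uses. Theorem~\ref{thm:retained} then removes the second property, except for extreme parameter values. All references to \cite{LZ} are to the arXiv version of March 2022.

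\section{Preliminaries}

The problem is
\begin{equation}
\min_{x\in S} f(x),\qquad f(x)=E[g(x,\chi)], \tag{$P$}
\end{equation}
where $S\subset\mathbb R^n$ is compact with diameter $d$, and $\chi$ is random. The measurable function $f$ has minimum $y_*$, attained at a point $x_*$, and maximum $y^*$. Fix $\epsilon>0$ and call $t=y_*+\epsilon$ the target. We take $t<y^*$, since otherwise the first sample succeeds.

Let $\nu$ denote volume and let $\zeta$ be a sampling distribution on $S$. Write
\[
S_y=\{x\in S: f(x)<y\},\qquad p(y)=\zeta(S_y).
\]

Fix $0<q<1$. The analysis involves two constants of the problem. The first is the radius $r>0$ of a ball centered at $x_*$ and contained in $S_t$. The second is a number $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\nu(S_y)\ge q\,\nu(S_{y+\kappa})\qquad\text{for all }y>t.
\end{equation}
Put $\mathcal K_q=\kappa/d$. The constants $r_{y_*+\epsilon}$ and $\kappa_q$ of \cite{LZ}, which must be positive for the replication number there to be finite, are admissible choices. Indeed, $\kappa_q$ is the largest $\kappa$ for which the inequality in \eqref{eq:kappa} holds strictly on $(y_*,y^*)$. The weak inequality extends to $y^*$ by left continuity and is trivial above $y^*$.

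\section{Hesitant Adaptive Search with Estimation (HAS-E)}
\label{sec:hase}

As in \cite{LZ}, the mean $\hat y$ of $R$ new replications at $x$ is normal with mean $f(x)$ and variance $\sigma^2/R$, where $\sigma>0$ is known. Fix $0<\alpha<1$ and let $z=z_{\alpha/2}$ be the upper $\alpha/2$ point of the standard normal distribution. The \emph{upper estimate} at $x$ is $H=\hat y+\sigma z/\sqrt R$. It satisfies
\begin{equation}\label{eq:conf}
P\bigl(f(x)\le H\le f(x)+\Delta\bigr)=1-\alpha,\qquad\text{where }\Delta=\frac{2\sigma z}{\sqrt R}.
\end{equation}

The algorithm tracks the best true value $\bar Y_k$ and an upper estimate $H_k$ of it, denoted $\bar y_k^{high}$ in \cite{LZ}. Hesitation is governed by a bettering probability $b(\cdot)$.

\medskip
\noindent\textbf{HAS-E, cf.\ \cite{LZ}}
\begin{itemize}
\item \textbf{Step 0:} Draw $X_0$ from $\zeta$. Let $\bar Y_0=f(X_0)$, let $H_0$ be an upper estimate at $X_0$, and put $k=0$.
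\item \textbf{Step 1:} With probability $b(H_k)$, draw $X_{k+1}$ from $\zeta$ conditioned on $S_{H_k}$; otherwise let $X_{k+1}=X_k$. If $f(X_{k+1})<\bar Y_k$, let $\bar Y_{k+1}=f(X_{k+1})$ and let $H_{k+1}$ be an upper estimate at $X_{k+1}$. If not, let $\bar Y_{k+1}=\bar Y_k$ and $H_{k+1}=H_k$.
\item \textbf{Step 2:} Increase $k$ by one and repeat Step 1.
\end{itemize}

A normal estimate can take any real value, so we take $b$ to be defined on $\mathbb R$. If $p(H_k)=0$, a case left undefined in \cite{LZ}, we reset $H_k$ to $\bar Y_k$. The process is frozen once $\bar Y_k\le t$.

Let $N_I$ and $N_R$ be the numbers of iterations and of function evaluations needed to reach the target, including Step 0. Then
\begin{equation}\label{eq:N}
N_I=1+\sum_{k\ge0}\mathbf 1\{\bar Y_k>t\},\qquad N_R\le R\,N_I .
\end{equation}
The number of replications prescribed in \cite{LZ}, where rounding is ignored, is
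\begin{equation}\label{eq:R}
R_q=\left(\frac{q^{1/n}}{1-q^{1/n}}\cdot\frac{2\sigma z}{r\,\mathcal K_q}\right)^2 .
\end{equation}

We first recover the volume estimate of \cite[Theorem~1]{LZ}. Two easy cases are noted in that paper: the target set may be large, or the confidence interval may be shorter than $\kappa$. It turns out that there is no third case.

\begin{theorem}\label{thm:volume}
If $R\ge R_q$, then $\nu(S_t)\ge q\,\nu(S)$ or $\Delta\le\kappa$. In either case,
\[
\nu(S_y)\ge q\,\nu(S_{y+\Delta})\qquad\text{for all }y>t.
\]
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:main}.
\medskip

The assumptions listed in \cite{LZ} are the following.

\begin{assumption}\label{as:listed}\
\begin{enumerate}[(i)]
\item $\zeta(f\le y)\ge\nu(\{x\in S:f(x)\le y\})/\nu(S)$ for $y_*<y\le y^*$.
\item $b\ge\gamma$ for a constant $0<\gamma\le1$.
\end{enumerate}
\end{assumption}

The verification of condition (I) in \cite[Appendix~A.3]{LZ} uses two more properties. It applies dominance over the uniform distribution after conditioning on a level set, and it applies \eqref{eq:conf} to the current estimate at every iteration.

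\begin{assumption}\label{as:used}\
\begin{enumerate}[(i)]
\item $p(y)/p(h)\ge\nu(S_y)/\nu(S_h)$ for $t<y\le h$.
\item $P(t<\bar Y_k\le H_k\le\bar Y_k+\Delta)\ge(1-\alpha)\,P(\bar Y_k>t)$ for every $k$.
\end{enumerate}
\end{assumption}

Part (i) holds for uniform sampling, and for any density that is a non-increasing function of $f$, such as a Boltzmann density.

Part (ii) is automatic if estimates are \emph{refreshed}, meaning that an iteration without improvement computes a new upper estimate at the best point. This still costs $R$ evaluations per iteration, as charged in \cite{LZ}. The results of this section apply both to refreshed estimates and to estimates \emph{retained} as in Step 1. For retained estimates, part (ii) is not automatic, and Section~\ref{sec:retained} shows how to do without it.

The central step counts the improvements made before the target is reached. Let
\[
I_k=\{\bar Y_k>t,\ \bar Y_{k+1}<\bar Y_k\}.
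\]

\begin{theorem}\label{thm:count}
Under Assumption~\ref{as:listed}(i), for any number of replications,
\[
\sum_{k\ge0}P(I_k)\le\ln\frac{\nu(S)}{\nu(S_t)} .
\]
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:main}.
\medskip

By Theorem~\ref{thm:volume} and the assumptions, an unfinished run improves with probability at least $\gamma(1-\alpha)q$. This gives the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:listed} and~\ref{as:used}, for any $R\ge R_q$,
\begin{equation}\label{eq:iter}
E[N_I]\le1+\frac1{\gamma(1-\alpha)q}\,\ln\frac{\nu(S)}{\nu(S_{y_*+\epsilon})},
\end{equation}
and $E[N_R]\le R\,E[N_I]$. For the prescribed value $R=R_q$,
\begin{equation}\label{eq:eval}
E[N_R]\le\left(\left(\frac q{1-q}+\frac{-\ln q}{(1-q)^2}\,n\right)\frac{2\sigma z}{r\,\mathcal K_q}\right)^2E[N_I].
\end{equation}
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:main}.

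\begin{corollary}\label{cor}
Suppose also that $S$ is convex and $f$ has Lipschitz constant $\mathcal L$. Then
\[
E[N_I]\le1+\frac n{\gamma(1-\alpha)q}\,\ln\frac{\mathcal Ld}{\epsilon}.
\]
For $R=R_q$, with all other constants held fixed, $E[N_R]=O(n^3)$.
\end{corollary}

\noindent\textbf{Proof:} We have $\epsilon<y^*-y_*\le\mathcal Ld$. For $0<\lambda<\epsilon/(\mathcal Ld)$, the set $x_*+\lambda(S-x_*)$ lies in $S_t$. This gives the standard estimate $\nu(S)/\nu(S_t)\le(\mathcal Ld/\epsilon)^n$ of \cite{ZS}. Now apply Theorem~\ref{thm:main}. \qed

\section{HAS-E with Retained Estimates}
\label{sec:retained}

A retained estimate that is too high delays the next improvement, and so stays in use for longer. The estimate in use on iteration $k$ therefore need not satisfy \eqref{eq:conf}. Nevertheless, Theorem~\ref{thm:count} and a normal tail estimate give the same bounds.

\begin{theorem}\label{thm:retained}
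Let estimates be retained as in Step 1. Suppose that Assumptions~\ref{as:listed} and~\ref{as:used}(i) hold, and that
\begin{equation}\label{eq:mild}
(1-q^{1/n})^2\,\ln(1/q)\le4z^2 .
\end{equation}
Then all conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:retained}.
\medskip

Condition \eqref{eq:mild} holds in every dimension if $q\ge e^{-4z^2}$, for example if $\alpha\le0.05$ and $q\ge10^{-6}$. It also holds for any fixed $\alpha$ and $q$ once $n$ is large, so the cubic bound does not need Assumption~\ref{as:used}(ii).

The last result shows that neither part of Assumption~\ref{as:used} can simply be deleted from Theorem~\ref{thm:main}, and that \eqref{eq:mild} cannot be deleted from Theorem~\ref{thm:retained}.

\begin{theorem}\label{thm:counter}
Take $r$ and $\kappa$ exactly as in \cite{LZ}, and $R=R_q$. There are problems satisfying Assumption~\ref{as:listed} for which \eqref{eq:iter} fails
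\begin{enumerate}[(a)]
\item with $n=1$ and $q=1/2$, whether estimates are retained or refreshed;
\item with uniform sampling and retained estimates, for any given $\alpha$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:retained}.

\section{Discussion and Conclusion}

The iteration bound for HAS-E has two separate sources. The logarithm counts improvements and is the same as without noise. Estimation and hesitation enter only through the time between improvements. Treating these separately removes the need for a comparison algorithm or for monotonicity of transition probabilities.

The proof of Theorem~\ref{thm:main} also gives \eqref{eq:iter} whenever $\Delta\le\kappa$, that is, whenever $R\ge(2\sigma z/\kappa)^2$. The explicit factor of order $n^2$ in $R_q$ is thus unnecessary for that theorem. As in \cite{LZ}, statements about dimension hold the problem constants fixed, although $\kappa$ may itself decrease with $n$ in a given family of problems.

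\begin{appendices}

\section{Proofs for the HAS-E Analysis}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:volume}}

The condition $R\ge R_q$ can be written as
\begin{equation}\label{eq:Delta}
\Delta\le(1-q^{1/n})\,\kappa\cdot\frac{r}{q^{1/n}d}.
\end{equation}
The set $S_t$ contains a ball of radius $r$, and $S$ lies in a ball of radius $d$. So if $\nu(S_t)<q\,\nu(S)$, then $(r/d)^n<q$, and \eqref{eq:Delta} gives $\Delta\le\kappa$. The volume inequality then follows from \eqref{eq:kappa}. If instead $\nu(S_t)\ge q\,\nu(S)$, it follows from $S_t\subseteq S_y$ and $S_{y+\Delta}\subseteq S$. \qed

\subsection{Proof of Theorem~\ref{thm:count}}

Let $a=p(t)$. Letting $y\uparrow t$ in Assumption~\ref{as:listed}(i) gives $a\ge\nu(S_t)/\nu(S)>0$. Define the non-decreasing function
\[
\psi(s)=\begin{cases}1+\ln(s/a),&s\ge a,\\ 0,&s<a,\end{cases}
\]
and put $V_k=\psi(p(\bar Y_k))$. The sequence $V_k$ is non-negative and non-increasing.

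Suppose $X$ is drawn from $\zeta$ conditioned on $S_h$, and let $F$ be the distribution function of $f(X)$. We may represent $f(X)$ as $F^{-1}(U)$ with $U$ uniform on $(0,1)$. Then $p(f(X))/p(h)=F(f(X)-)\le U$. Hence, for any $y\ge\max(h,t)$,
\begin{equation}\label{eq:key}
E\bigl[\psi(p(f(X)))\bigr]\le E\bigl[\psi(U p(y))\bigr]
=\frac1{p(y)}\int_a^{p(y)}\Bigl(1+\ln\frac sa\Bigr)ds
=\psi(p(y))-1 .
\end{equation}

Taking $h=y=\infty$ gives $E[V_0]\le\ln(1/a)$. Given the history through iteration $k$ and the event $I_k$, the point $X_{k+1}$ has distribution $\zeta$ conditioned on $S_{\min(H_k,\bar Y_k)}$. So \eqref{eq:key} with $y=\bar Y_k$ gives $E[V_k-V_{k+1}]\ge P(I_k)$. Summing over $k$,
\[
\sum_{k\ge0}P(I_k)\le E[V_0]\le\ln\frac1a\le\ln\frac{\nu(S)}{\nu(S_t)},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Given a history with $t<\bar Y_k\le H_k\le\bar Y_k+\Delta$, the probability of $I_k$ is
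\[
b(H_k)\,\frac{p(\bar Y_k)}{p(H_k)}\ge\gamma\,\frac{\nu(S_{\bar Y_k})}{\nu(S_{H_k})}\ge\gamma q,
\]
by Assumptions~\ref{as:listed}(ii) and~\ref{as:used}(i) and Theorem~\ref{thm:volume}. Assumption~\ref{as:used}(ii) now gives
\[
P(I_k)\ge\gamma(1-\alpha)q\;P(\bar Y_k>t).
\]
Summing over $k$ and using \eqref{eq:N} and Theorem~\ref{thm:count} proves \eqref{eq:iter}.

For \eqref{eq:eval}, put $\ell=-\ln q$. Since $e^x-1\ge x$ and $\ell\ge1-q$,
\[
\frac{q^{1/n}}{1-q^{1/n}}=\frac1{e^{\ell/n}-1}\le\frac n\ell\le\frac{n\ell}{(1-q)^2}.
\]
Substitute this in \eqref{eq:R} and use $N_R\le R_qN_I$. \qed

\section{Proofs for Retained Estimates and Counterexamples}
\label{app:retained}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:retained}}

Suppose a new best value $y>t$ is found, possibly in Step 0. Its upper estimate is $H=y+(Z+z)\sigma/\sqrt R$. Since acceptance depends on true values, $Z$ is standard normal given $y$ and the earlier history. Given also $H$, the wait for the next improvement is geometric with mean at most $G/\gamma$, where
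\[
G=\max\{1,\ p(H)/p(y)\}.
\]
These waits add up to $N_I-1$, and each ends with exactly one event $I_k$. Their expected number is therefore $\sum_kP(I_k)$. By Theorem~\ref{thm:count} and the inequality $1+\alpha/2\le1/(1-\alpha)$, the bound \eqref{eq:iter} follows once we show that
\begin{equation}\label{eq:G}
E[G]\le(1+\alpha/2)/q\qquad\text{for every }y>t.
\end{equation}

If $\nu(S_t)\ge q\,\nu(S)$, then $G\le1/p(t)\le1/q$, and \eqref{eq:G} holds.

Otherwise we use the isodiametric inequality \cite[Section~2.2]{EG}: a set of diameter $d$ has volume at most that of a ball of radius $d/2$. It gives $(2r/d)^n<q$, so $\Delta\le(1-q^{1/n})\kappa/2$ by \eqref{eq:Delta}. Thus $m=2z\kappa/\Delta$ is at least $4z/(1-q^{1/n})$. Together with \eqref{eq:mild}, this yields
\[
m\ge4z,\qquad \ln(1/q)\le m^2/4 .
\]

Now $H=y+T\kappa$ with $T=(Z+z)/m$. When $T>0$, Assumption~\ref{as:used}(i) and repeated use of \eqref{eq:kappa} give $G\le q^{-\lceil T\rceil}$. When $T\le0$, we have $G=1$. Hence
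\[
qG\le1+q^{-T}\mathbf 1\{T>1\}.
\]
If $T>1$, then $Z>m-z\ge m/2+z$, and so
\[
q^{-T}\le e^{m(Z+z)/4}\le e^{mZ/2-m^2/8}.
\]
The standard normal density $\varphi$ satisfies $e^{mx/2-m^2/8}\varphi(x)=\varphi(x-m/2)$. Therefore
\[
q\,E[G]\le1+\int_{m/2+z}^\infty\varphi(x-m/2)\,dx=1+\frac\alpha2 .
\]
This proves \eqref{eq:G}. The bounds on $E[N_R]$ are proved as before. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

In both examples $x_*=0$ and $b\equiv\gamma=1$. The noise is normal, with $\sigma$ chosen so that $R_q=1$. Neither example depends on the rule adopted when $p(H_k)=0$.

\medskip
\noindent(a) Let $c=10^{-3}$, $S=[-1,1]$, $f(x)=\max(|x|,c)$, $\epsilon=\alpha=c$ and $q=1/2$. Then $r=2c$ and $\kappa=c$. Let $\zeta$ place mass $3c$ at $0$ and mass $1-4c$ at $3c$, and spread the remaining mass $c$ uniformly on $S$.

We have $\zeta(f\le y)\ge3c>y$ for $c<y<3c$, and $\zeta(f\le y)=1-c+cy\ge y$ for $3c\le y\le1$. So Assumption~\ref{as:listed} holds.

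With probability $0.996$ the run starts at $3c>t$. An upper estimate there exceeds $3c$ with probability $1-\alpha/2=0.9995$. Given such an estimate, an iteration improves with probability at most $4c/(1-4c)=1/249$. Hence
\[
E[N_I]\ge0.996\cdot0.9995\cdot249
\qquad\text{or}\qquad
E[N_I]\ge\frac{0.996}{0.0005+1/249},
\]
for retained or refreshed estimates respectively. Both numbers exceed $200$, whereas the right side of \eqref{eq:iter} is $1+(2/0.999)\ln500<14$.

\medskip
\noindent(b) Let $S$ be the unit ball in $\mathbb R^n$, with $\zeta$ uniform. Let $f(x)=\max(\|x\|,1/8)$, $\epsilon=1/8$ and $q=2^{-n}$. Then $t=r=1/4$, $\kappa=1/8$, $d=2$ and $\Delta=1/64$. The error of an upper estimate is normal with mean $\Delta/2$ and standard deviation $\Delta/(2z)$. Its density on $[-1,1]$ is thus at least some $\eta>0$ that does not depend on $n$.

Consider the successive events
\[
\bar Y_0\ge\tfrac12,\qquad \tfrac3{10}<H_0<\tfrac13,\qquad \tfrac14<\bar Y_1<\tfrac13,\qquad \tfrac9{10}<H_1<1 .
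\]
Given the preceding ones, they have probabilities at least $1/2$, $\eta/30$, $1-(5/6)^n\ge1/6$ and $\eta/10$. When all four occur, the next improvement takes $(H_1/\bar Y_1)^n\ge2.7^n$ iterations on average. So
\[
E[N_I]\ge\frac{\eta^2}{3600}\,2.7^n .
\]
For large $n$ this exceeds the right side of \eqref{eq:iter}, which is $1+2^n\,n\ln4/(1-\alpha)$. \qed

\end{appendices}

\begin{thebibliography}{10}

\bibitem{BW}
D.~W. Bulger and G.~R. Wood.
Hesitant adaptive search for global optimisation.
\emph{Mathematical Programming}, 81:89--102, 1998.

\bibitem{DJW}
B.~Doerr, D.~Johannsen, and C.~Winzen.
Multiplicative drift analysis.
\emph{Algorithmica}, 64:673--697, 2012. arXiv:1101.0776.

\bibitem{EG}
L.~C. Evans and R.~F. Gariepy.
\emph{Measure Theory and Fine Properties of Functions}.
CRC Press, 1992.

\bibitem{HHY}
J.~He, F.~He, and X.~Yao.
A unified Markov chain approach to analysing randomised search heuristics.
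arXiv:1312.2368, 2013.

\bibitem{HY}
J.~He and X.~Yao.
A study of drift analysis for estimating computation time of evolutionary algorithms.
\emph{Natural Computing}, 3:21--35, 2004.

\bibitem{LZ}
D.~D. Linz and Z.~B. Zabinsky.
Hesitant adaptive search with estimation and quantile adaptive search for global optimization with noise.
arXiv:2203.10709, March 2022.

\bibitem{MZP}
P.~Maneekul, Z.~B. Zabinsky, and G.~Pedrielli.
Branching adaptive surrogate search optimization (BASSO).
arXiv:2504.18002, 2025.

\bibitem{Shen}
Y.~Shen.
\emph{Annealing Adaptive Search with Hit-and-Run Sampling Methods for Global Optimization}.
PhD thesis, University of Washington, 2005.

\bibitem{WZK}
G.~R. Wood, Z.~B. Zabinsky, and B.~P. Kristinsdottir.
Hesitant adaptive search: the distribution of the number of iterations to convergence.
\emph{Mathematical Programming}, 89:479--486, 2001.

\bibitem{ZS}
Z.~B. Zabinsky and R.~L. Smith.
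Pure adaptive search in global optimization.
\emph{Mathematical Programming}, 53:323--338, 1992.

\end{thebibliography}

\end{document}
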